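\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\bm\alpha}
\newcommand{\bb}{\bm\beta}
\newcommand{\bd}{\bm\delta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bE}{\bm E}
\newcommand{\bH}{\bm H}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}

\begin{document}
\title{Random-Walk Dual Coordinate Ascent in General Tree Networks and the Optimal Communication Load of Every Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
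When training data are stored at the leaves of a tree network, every link of the tree is a possible bottleneck. In this paper, we determine how many messages each link must carry in order to solve a regularized loss minimization problem with smooth losses. Let $K_U$ be the number of children of a node $U$, and let $r_U$ be the normalized overlap among their datasets. The convergence theorem of Cho, Lai, and Xu charges a link the product of $K_U(1+r_U)$ over the nodes $U$ above it. We show that, among linear-span methods, the optimal worst-case load for accuracy $\epsilon$ is $\Theta(\sqrt\kappa\log(1/\epsilon))$, where $\kappa$ solves $\sum_U\min\{r_U,(K_U-1)r_U^2/\kappa\}=\kappa$, provided that $\kappa>1$. The constants are absolute, and the result holds for every tree and every choice of the $r_U$. Thus the load stays bounded as the branching grows, and at bounded branching the overlaps combine through their Euclidean norm, which can be far below their sum. A single algorithm, driven by a random walk, attains these loads on all links at once. It loses only a constant factor at fixed depth and a polylogarithmic factor at arbitrary depth. Its number of data accesses has the same order as that of accelerated coordinate ascent on one machine.
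\end{abstract}

\section{Introduction}
Large datasets are usually collected at many sites, and moving them to one place is often too costly or not permitted. A model then has to be trained by exchanging short messages over a communication network. In sensor and wireless networks these messages travel over several hops, and each hop has its own bandwidth and energy budget. It is therefore useful to know how much traffic a learning task places on each individual link.

Dual coordinate ascent \cite{sdca} suits this setting, because every dual variable belongs to one data point. Distributed versions for a star network were developed in \cite{yang,cocoa,cocoaplus} and accelerated in \cite{acccocoa,dadm}. Cho, Lai, and Xu \cite{clx} extended the method to general trees. They proved a recursive convergence rate in terms of the number of children of each node and the overlap among the children's datasets. Their later work \cite{clx2} reweights the children for imbalanced data and keeps the recursion. In both analyses, the costs of successive layers are multiplied.

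Other algorithms are available beyond the star. The methods in \cite{msda,adfs} are optimal in terms of network-wide condition numbers and the spectral gap of the graph. Hierarchical ADMM \cite{hadmm} avoids nested loops on a tree, uses every link in every iteration, and has a linear rate given by a semidefinite program. The method in \cite{mtpdhg} lets different links work at different rates, with sublinear guarantees for nonsmooth objectives. Methods in which a token walks on the network were studied in \cite{walkman,mcbcd,token}. To the best of our knowledge, none of these works determines the load of an individual link in terms of the overlap parameters of \cite{cocoa,clx}.

This paper makes three contributions. Firstly, we design an accelerated dual coordinate method in which every link has its own rate. We prove that it converges whenever the rates satisfy one matrix inequality. Secondly, we assign a number $\kappa_Q$ to each link $Q$, under the same assumption on the data as in \cite{clx}. We show that about $\sqrt{\kappa_Q}$ messages per halving of the error suffice on all links simultaneously. Unless it equals $1$, this number never exceeds the sum of the overlaps above the link, whatever the branching. It can be smaller than that sum by the square root of the depth. Finally, we prove a matching lower bound for every tree and every link with $\kappa_Q>1$. We also show that methods which poll all workers in every round cannot attain these loads.

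Section \ref{sec:prob} states the problem, and Section \ref{sec:review} recalls the known rate in a tree network. Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:analysis} gives its convergence analysis and our main theorem. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:examples} evaluates the bounds on several topologies. The proofs are in the appendices.

\textbf{Notations:} Vectors and matrices are in bold, and $\be_i$ is a standard unit vector. A tree node also denotes the set of indices of the data points in its subtree. We write $U\succ Q$ if $U$ is a proper ancestor of $Q$, and $\mathrm{ch}(U)$ for the set of children of $U$. The link between $Q$ and its parent is called link $Q$. For an index set $S$, the vector $\bb_S$ equals $\bb$ on $S$ and is zero elsewhere. A star marks an optimal solution.

\section{Problem formulation}\label{sec:prob}
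We study the primal and dual problems
\begin{align}
\underset{\bw\in\R^d}{\text{minimize}}\;\;P(\bw)&\triangleq\frac\lambda2\|\bw\|^2+\frac1m\sum_{i=1}^m\ell_i(\bw^T\bx_i),\\
\underset{\ba\in\R^m}{\text{maximize}}\;\;D(\ba)&\triangleq-\frac\lambda2\|\bA\ba\|^2-\frac1m\sum_{i=1}^m\ell_i^*(-\alpha_i).
\end{align}
Here $\lambda>0$, $\|\bx_i\|\le1$, and the $i$-th column of $\bA$ is $\bx_i/(\lambda m)$. The losses are nonnegative, convex, and $1/\gamma$-smooth. The solutions satisfy $\bw^\star=\bA\ba^\star$, and each conjugate $\ell_i^*$ is $\gamma$-strongly convex \cite{sdca}.

The network is a tree with root $R$, depth $p\ge1$, and $K$ leaves, called workers. The workers hold disjoint nonempty parts of the dataset and need not lie on the same layer. A message is one vector of $\R^d$ sent over one link.

It is convenient to rescale the problem. Let $\bB\triangleq\sqrt{\lambda m/\gamma}\,\bA$, with columns $\bm b_i$. Let $\bH\triangleq\bm I+\bB^T\bB$, with inner product $\langle\bb,\bb'\rangle_H\triangleq\bb^T\bH\bb'$ and norm $\|\cdot\|_H$. Then
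\begin{equation}\label{eq:F}
-\frac m\gamma D(\ba)=\frac12\|\ba\|_H^2+\sum_{i=1}^m\varphi_i(\alpha_i),\qquad \varphi_i(a)\triangleq\frac{\ell_i^*(-a)}\gamma-\frac{a^2}2,
\end{equation}
where each $\varphi_i$ is closed, proper, and convex. We assume that $\ba^\star\ne\bm0$ and measure the relative error by
\begin{equation}
\mathcal E(\bw)\triangleq\frac{\frac\lambda2\|\bw-\bw^\star\|^2}{D(\ba^\star)-D(\bm0)}.
\end{equation}

For a given $\bb\in\R^m$ and an index set $S$, we abbreviate
\[
t_S\triangleq\|\bB\bb_S\|^2,\qquad n_S\triangleq\|\bb_S\|^2,\qquad\text{so that}\quad\|\bb_S\|_H^2=t_S+n_S.
\]
Let $K_U$ be the number of children of $U$, and let $k_U\triangleq K_U-1$.

\begin{assumption}[Overlap among the children of a node]\label{asp}
Each non-leaf node $U$ has a number $r_U\ge0$ such that
\begin{equation}\label{eq:overlap}
\sum_{C\in\mathrm{ch}(U)}t_C\le t_U+r_Un_U\qquad\text{for all }\bb\in\R^m.
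\end{equation}
If $k_U=0$, we take $r_U=0$.
\end{assumption}
This is the condition $\rho_U\ge\rho_{min}$ of \cite[Theorem 2]{clx}, written with $r_U=\rho_U/(\lambda m\gamma)$. Every dataset satisfies it for suitable $r_U$.

\section{Review of the distributed dual coordinate ascent in a tree network}\label{sec:review}
In TreeDualMethod \cite{clx}, a node $U$ calls all its children, averages their updates, and repeats this $T_U$ times before it answers its parent. A node has \emph{local improvement} $\Theta$ if one call multiplies its expected dual suboptimality by at most $\Theta$, with the coordinates outside its subtree held fixed.

\begin{theorem}[{\cite[Theorem 2]{clx}}]\label{thm:old}
Under Assumption \ref{asp}, if every child of $U$ has local improvement $\Theta\in[0,1)$, then $U$ has local improvement
\[
\Theta_U=\Big(1-\frac{1-\Theta}{K_U(1+r_U)}\Big)^{T_U}.
\]
\end{theorem}

Bernoulli's inequality gives $1-\Theta_U\le T_U(1-\Theta)/(K_U(1+r_U))$, and link $Q$ carries $2\prod_{U\succ Q}T_U$ messages. Hence, Theorem \ref{thm:old} certifies $\Theta_R\le1/2$ only if link $Q$ carries at least
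\begin{equation}\label{eq:product}
\prod_{U\succ Q}K_U(1+r_U)
\end{equation}
messages.

Known accelerated methods can be applied by treating the tree as a virtual star. One option is to poll all workers in every round \cite{acccocoa,dadm}. This costs a factor of the square root of the branching, as Corollary \ref{cor:sync} below shows. The other option is to sample one worker at a time, as a block of an accelerated coordinate method \cite{apcg}. On a true star, with exact block solves, this already gives $O(\sqrt{1+r_R})$ messages per link and halving. In a deeper tree, however, every sample travels to the root, so an upper link carries the traffic of all the workers below it. The algorithm of the next section avoids both losses.

\section{Random-walk dual coordinate ascent in tree networks}\label{sec:alg}
We call the algorithm WalkDualMethod. A token carrying a vector $\bv\in\R^m$ performs a random walk on the tree. Each link $Q$ has a weight $N_Q>0$, and each data point has the weight $N_i\triangleq\sqrt{2(1+\|\bm b_i\|^2)}$. For a node $V$, let $\Lambda_V$ be the sum of the weights of its incident links and, if $V$ is a worker, of its data points. For $V$ on layer $j$, we set
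\begin{equation}\label{eq:param}
\theta\triangleq1-\frac1{2p},\qquad q_V\triangleq\theta^j\ge\frac12,\qquad\eta_V\triangleq(1-\theta)q_V\ge\frac1{4p}.
\end{equation}

Every node $Q\ne R$ keeps an estimate $\bz^Q$ of $\ba^\star_Q$. While the token is in its subtree, it also keeps the value $\bv^Q$ with which the token entered. We write $\bc^V\triangleq\sum_{C\in\mathrm{ch}(V)}\bz^C$ for a non-leaf node and $\bc^V\triangleq\ba_V$ for a worker. Algorithm \ref{alg} describes one epoch. The output of an epoch is the input of the next one.

\begin{algorithm}[t]
\caption{WalkDualMethod: One Epoch}\label{alg}
\DontPrintSemicolon
\KwIn{$\bb\in\R^m$}
\textbf{Initialization:} $V\leftarrow R$, $\bv\leftarrow\bb$, $\ba\leftarrow\bb$, $\bz^Q\leftarrow\bb_Q$ for all $Q\ne R$, and $T\leftarrow\lceil3\Lambda_R\rceil$\;
\While{true}{
\textbf{Drift.} \eIf{$V\ne R$}{
$\bv\leftarrow\bv+(\bc^V-\bz^V)/(q_V\Lambda_V)$\;
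}{
$\bv\leftarrow(\Lambda_R\bv+\bc^R)/(\Lambda_R+1)$; record $\bv$; stop if $T$ vectors have been recorded\;
}
\textbf{Move.} Draw a link or a data point of $V$, with probability equal to its weight divided by $\Lambda_V$\;
\uIf{it is the link to a child $C$}{
$\bv^C\leftarrow\bv$; \ $V\leftarrow C$\;
}
\uElseIf{it is the link to the parent}{
$\bd\leftarrow\bv-\bv^V$; \ $\bz^V\leftarrow\bz^V+\eta_VN_V\bd$; \ $\bv\leftarrow\bv^V+\theta\bd$; \ $V\leftarrow$ parent of $V$\;
}
\ElseIf{it is the data point $i$}{
$\Delta\leftarrow\arg\min_{a}\ \varphi_i(\alpha_i+a)+(\bH\bv)_i\,a+\frac{N_i}2a^2$\;
$\alpha_i\leftarrow\alpha_i+\Delta$; \ $\bv\leftarrow\bv+\Delta\be_i/(q_VN_i)$\;
}
}
\KwOut{the average $\bb^+$ of the $T$ recorded vectors}
\end{algorithm}

Note that a subtree's update is scaled by $\theta$ on its way up, whereas TreeDualMethod scales it by $1/K_U$. The product of these factors over all layers is thus at least $1/2$. Several ingredients come from earlier work. The splitting \eqref{eq:F} and the extrapolated coordinate step follow accelerated coordinate methods \cite{apcg,spdc}. The vectors $\bz^Q$ act like the control variates of \cite{scaffold,proxskip}, which were used on several layers in \cite{mtgc}. Local phases of geometric length also appear in \cite{proxskip}.

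Vectors of length $m$ are never transmitted. The token carries only $\bB\bv\in\R^d$, and a node $V$ stores $\bB\bz^V$, $\bB\bv^V$, and $\bB\bc^V$. One upward message per link initializes these vectors. When the token comes back, the parent subtracts the vector that it sent down. This gives $\theta\bB\bd$, from which it updates its own sum.

A coordinate step at a worker $W$ needs $(\bH\bv)_i=v_i+\bm b_i^T\bB\bv$, so $W$ also has to know $\bv_W$. By induction, $\bz^Q$ and all changes of $\bv$ during a visit to the subtree $Q$ are supported on $Q$. Hence, while the token is away from $W$, the $W$-coordinates of all vectors change only through linear steps at the ancestors of $W$. These steps are determined by the moves drawn there, which do not depend on the iterates. We let each node draw its moves from a random stream shared with the workers below it. Each worker then reproduces its own coordinates, including those of $\bb^+$, without messages or data accesses. We do not count the arithmetic of this bookkeeping.

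\section{Convergence analysis of WalkDualMethod over a tree network}\label{sec:analysis}
The analysis has two parts. We first give a condition on the weights under which an epoch halves the error. We then find small weights that satisfy it.

\begin{theorem}\label{thm:walk}
Suppose that the tree has depth at most $p$ and that
\begin{equation}\label{eq:lmi}
\sum_{Q\ne R}\frac{\|\bb_Q\|_H^2}{N_Q^2}\le\frac1{4p}\|\bb\|_H^2\qquad\text{for all }\bb\in\R^m.
\end{equation}
Then, for every input $\bb$, the output of Algorithm \ref{alg} satisfies
\[
\E\|\bb^+-\ba^\star\|_H^2\le\tfrac12\|\bb-\ba^\star\|_H^2.
\]
In expectation, link $Q$ carries at most $7N_Q$ messages, and data point $i$ is accessed at most $6\sqrt{1+\|\bm b_i\|^2}$ times.
\end{theorem}

The proof, in Appendix \ref{app:walk}, uses one potential function for the whole tree. No subtree has to reach a prescribed accuracy, and so no product over layers arises.

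Next, we define the \emph{condition number of link $Q$} as
\begin{equation}\label{eq:kappa}
\kappa_Q\triangleq\min\Big\{\kappa\ge1:\ \sum_{U\succ Q}\min\Big(r_U,\frac{k_Ur_U^2}\kappa\Big)\le\kappa\Big\}.
\end{equation}
The inequality in \eqref{eq:kappa} holds for all $\kappa\ge\kappa_Q$, and it is an equality at $\kappa_Q$ when $\kappa_Q>1$. The empty sum gives $\kappa_R=1$. Siblings have the same condition number, and a child's is at least its parent's. Moreover,
\begin{equation}\label{eq:kappabounds}
\max_{U\succ Q}r_U\le\kappa_Q\le\max\bigg\{1,\ \min\Big(\sum_{U\succ Q}r_U,\ \Big(\sum_{U\succ Q}k_Ur_U^2\Big)^{1/2}\Big)\bigg\}.
\end{equation}

Adding the inequalities \eqref{eq:overlap} along a path produces the sum of the $r_U$. The following proposition, proved in Appendix \ref{app:path}, replaces this sum by $\kappa_Q$. The gain arises because the branches leaving the path use disjoint coordinates, so they cannot all carry a large part of $\|\bb\|^2$.

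\begin{proposition}\label{prop:path}
Let Assumption \ref{asp} hold. Let $U_1,\dots,U_L$ be nodes with $U_{j+1}\in\mathrm{ch}(U_j)$, and let $\kappa\ge\kappa_{U_L}$. Put $S_j\triangleq U_j\setminus U_{j+1}$ for $j<L$ and $S_L\triangleq U_L$. The following hold for every $\bb$.
\begin{itemize}
\item[(a)] $\displaystyle\sum_{j<L}\ \sum_{C\in\mathrm{ch}(U_j),\,C\ne U_{j+1}}t_C\le t_{U_1}+4\kappa n_{U_1}$.
\item[(b)] If $\mathcal I$ is a family of disjoint intervals of $\{1,\dots,L\}$ and $S_I\triangleq\bigcup_{j\in I}S_j$, then $\displaystyle\sum_{I\in\mathcal I}t_{S_I}\le2t_{U_1}+9\kappa n_{U_1}$.
\end{itemize}
\end{proposition}

Condition \eqref{eq:lmi} becomes expensive when $p$ is large. In that case we run Algorithm \ref{alg} on a shallow virtual tree whose links are routed through the network. It is built from the heavy-path decomposition \cite{st}. At every non-leaf node, one child with the most workers in its subtree is called heavy, and the others are called light. The links to heavy children split the nodes into \emph{heavy paths}. Let $h$ be the largest number of heavy paths met between the root and a leaf. A light child has at most half of its parent's workers, so $h\le1+\log_2K$. With $\kappa_{\min}$ and $\kappa_{\max}$ the extreme values of $\kappa_Q$ over the links, we define
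\begin{equation}\label{eq:Gamma}
g\triangleq1+\lceil\log_2(p+1)\rceil,\qquad\chi\triangleq1+\ln\frac{\kappa_{\max}}{\kappa_{\min}},\qquad\Gamma\triangleq\min\big\{p^{7/4},\ g^2h^{3/2}\chi^{1/2}\big\}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp}, WalkDualMethod can be run on any tree network so that, after $s$ epochs started from $\bm0$, the vector $\bw^{(s)}\triangleq\bA\bb^{(s)}$ has the following properties.
\begin{itemize}
\item[(i)] $\E\,\mathcal E(\bw^{(s)})\le2^{-s}$. Moreover, with $\hat\alpha_i\triangleq-\ell_i'(\bx_i^T\bw^{(s)})$,
\[
\E\big[D(\ba^\star)-D(\hat\ba)\big]\le\E\big[P(\bw^{(s)})-D(\hat\ba)\big]\le\Big(1+\frac1{\lambda\gamma}\Big)^22^{-s}\big(D(\ba^\star)-D(\bm0)\big).
\]
\item[(ii)] Simultaneously for all links $Q$, the expected number of messages on link $Q$ is at most
\begin{equation}\label{eq:main}
45\,\Gamma\sqrt{\kappa_Q}\;s.
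\end{equation}
\item[(iii)] The expected number of data accesses, summed over all workers, is at most $6\big(m+\sqrt{m/(\lambda\gamma)}\big)s$.
\end{itemize}
For any one prescribed link $Q$, the method can instead be run so that (i) and (iii) hold and link $Q$ carries at most $45\sqrt{\kappa_Q}\,s$ messages in expectation.
\end{theorem}

The proof is in Appendix \ref{app:main}. The link weights used there depend only on the tree and on the numbers $r_U$. Forming $\hat\ba$ takes one final broadcast and one pass over the data. The prefactor in (i) costs $2\log_2(1+1/(\lambda\gamma))$ additional epochs when a dual guarantee is wanted.

Theorem \ref{thm:main} improves on Theorem \ref{thm:old} in three respects. Firstly, at fixed depth the load \eqref{eq:main} stays bounded as the numbers of children grow, by \eqref{eq:kappabounds}. Secondly, up to the factor $\Gamma$, the product \eqref{eq:product} is replaced by $\sqrt{\kappa_Q}$. At bounded branching this is $O\big((1+\sum_{U\succ Q}r_U^2)^{1/4}\big)$. Finally, these savings require no exact local solves. The count in (iii) does not depend on the network and has the same order as for accelerated methods on one machine \cite{apcg,spdc}.

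\section{Lower bound on the communication load of a link}\label{sec:lower}
We now show that $\kappa_Q$ is the right quantity. Some restriction on the algorithm is needed, since unrestricted real-valued messages could encode the whole dataset. We use a span condition in the spirit of \cite{as,msda}, for the squared losses $\ell_i(a)=(a-y_i)^2/(2\gamma)$.

In a \emph{linear-span method}, every node owns a subspace of $\R^d$, initially $\{\bm0\}$. A worker may adjoin $\ell_i'(\bw^T\bx_i)\bx_i$ to its subspace, for any of its data points $i$ and any $\bw$ in that subspace. It may do so as often as it likes. A message lets the receiver adjoin any vectors from the sender's subspace. The output lies in the subspace of some node, and the schedule may be adaptive and random.

Both TreeDualMethod and WalkDualMethod, started from $\bm0$, are of this type. Indeed, coordinate $i$ first becomes nonzero only if $y_i\ne0$ or if $\bx_i$ is not orthogonal to the worker's subspace. In either case the worker may adjoin $\bx_i$.

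\begin{theorem}\label{thm:lower}
Fix a tree, numbers $r_U\ge0$ with $r_U=0$ whenever $k_U=0$, a link $Q$ with $\kappa_Q>1$, and an integer $J\ge0$. There is an instance with squared losses that satisfies Assumption \ref{asp} and has the following property. Whenever a linear-span method sends at most $J$ messages over link $Q$, its output satisfies
\begin{equation}\label{eq:lower}
\mathcal E(\bw)\ge\frac1{20}\exp\Big(-\frac{4(J+2)}{\sqrt{\kappa_Q}}\Big).
\end{equation}
Consequently, a linear-span method that guarantees $\E\,\mathcal E(\bw)\le\epsilon$ on all such instances must, on one of them, send at least $\frac18\sqrt{\kappa_Q}\ln\frac1{40\epsilon}-1$ messages over link $Q$ in expectation.
\end{theorem}

In this theorem, the ratios $r_U$ are prescribed, while $m$, $d$, and $\lambda$ are chosen with the instance. Local computation and all other links are free. Together with the last statement of Theorem \ref{thm:main}, it shows that the optimal worst-case load of link $Q$ is $\Theta(\sqrt{\kappa_Q}\log(1/\epsilon))$ for all $\epsilon$ below an absolute constant. By \eqref{eq:main}, serving all links at once costs a factor of at most $O(\Gamma)$.

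The same construction gives the following version of the round lower bound of \cite{as}. Both proofs are in Appendix \ref{app:lower}.

\begin{corollary}\label{cor:sync}
Consider a star with an even number $K\ge4$ of workers and $r_R=r\ge1$. Suppose that a linear-span method works in rounds, each consisting of local computation, an upload from every worker, and a broadcast. For every $J$, there is an instance on which its output after $J$ rounds satisfies \eqref{eq:lower} with $Kr/2$ in place of $\kappa_Q$.
\end{corollary}

\section{Network topology's effect on the communication load}\label{sec:examples}
Suppose that every non-leaf node has $k+1\ge2$ children and overlap $r\ge1$. For a link into layer $j$, \eqref{eq:kappa} gives
\[
\kappa_Q=r\min\{j,\sqrt{jk}\}.
\]
Thus the overlaps accumulate linearly over the first $k$ layers, and like a square root afterwards. Table \ref{tab} lists the resulting loads.

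\begin{table}[h]
\centering
\caption{Messages per halving of the error on a link into layer $j$}\label{tab}
\begin{tabular}{lccc}
\toprule
Network & Requirement \eqref{eq:product} & Optimal order $\sqrt{\kappa_Q}$ & Bound on $\Gamma$\\
\midrule
Star with $K$ workers & $K(1+r)$ & $\sqrt r$ & $1$\\
Complete $K_0$-ary tree, $K_0>p$ & $(K_0(1+r))^j$ & $\sqrt{jr}$ & $p^{7/4}$\\
Complete binary tree & $(2+2r)^j$ & $j^{1/4}\sqrt r$ & $(\log_2K)^{7/4}$\\
Line of stations with one worker each & $(2+2r)^j$ & $j^{1/4}\sqrt r$ & $O(\log^{5/2}(p+1))$\\
\bottomrule
\end{tabular}
\end{table}

Two cases show the size of the gain. In a two-layer tree with $K_0$ children per node, WalkDualMethod places $O(\sqrt r)$ messages on every link. Polling all workers needs $\Omega(\sqrt{K_0r})$, by Corollary \ref{cor:sync} applied below one sub-central node. Sampling workers through the root places about $K_0\sqrt r$ on each upper link. In a line of $p$ stations, adding the overlaps would give $\sqrt{pr}$ for the last link. The optimal load is $p^{1/4}\sqrt r$, and Theorem \ref{thm:main} attains it up to a power of $\log p$.

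\section{Conclusion and discussion}
We have determined, up to absolute constants, the worst-case load of a link for linear-span methods in terms of the overlap parameters of \cite{clx}. We have also given one algorithm that attains all these loads within the factor $O(\Gamma)$. The following questions remain open.
\begin{itemize}
\item \textbf{Simultaneous optimality:} We do not know whether $\Gamma$ can be replaced by an absolute constant for trees of unbounded depth.
\item \textbf{Communication delays:} The token is sequential, and our bounds concern messages and data accesses. The best trade-off between link loads and elapsed time may require several tokens.
\item \textbf{Unknown overlaps:} Our weights use upper bounds on the overlaps, which TreeDualMethod does not need in order to run. An adaptive choice of the weights would be useful.
\end{itemize}

\appendices
\section{Proof of Theorem \ref{thm:walk}}\label{app:walk}
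\begin{proof}
A tilde denotes the deviation from the optimum. We subtract $\ba^\star$ from $\bv$, $\bv^Q$, $\ba$, and $\bb$, and we subtract $\ba^\star_Q$ from $\bz^Q$ and $\bc^Q$. When the token is at $V$, let $\mathcal P$ be the set of non-root nodes on the path from $R$ to $V$, including $V$. Define
\[
\Phi\triangleq\frac{q_V}2\|\tilde\bv\|_H^2+\frac12\|\tilde\ba\|^2+\sum_{Q\ne R}\frac{\|\tilde\bz^Q\|_H^2}{2\eta_QN_Q^2}+\sum_{Q\in\mathcal P}\Big(\frac{\eta_Q}{2\theta}\|\tilde\bv^Q\|_H^2-\frac{\langle\tilde\bz^Q,\tilde\bv^Q\rangle_H}{N_Q}\Big).
\]
Young's inequality and $\theta\le1$ give $\Phi\ge0$. By \eqref{eq:param} and \eqref{eq:lmi}, its initial value satisfies $\Phi_0\le\frac32\|\tilde\bb\|_H^2$. We compute the change of $\Phi$ under each operation, marking new values by $+$.

\emph{Move to a child $C$.} Since $q_V-q_C=\eta_C/\theta$ and $\bv^C=\bv$, the change is $-\langle\tilde\bz^C,\tilde\bv\rangle_H/N_C$.

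\emph{Move to the parent.} The parent's coefficient is $q_V/\theta$, and $\tilde\bv^+=\theta\tilde\bv+(1-\theta)\tilde\bv^V$. Therefore
\[
\frac{q_V}{2\theta}\|\tilde\bv^+\|_H^2=\frac{q_V}2\|\tilde\bv\|_H^2+\frac{\eta_V}{2\theta}\|\tilde\bv^V\|_H^2-\frac{\eta_V}2\|\bd\|_H^2.
\]
The term of $\bz^V$ in the first sum increases by $\langle\tilde\bz^V,\bd\rangle_H/N_V+\frac{\eta_V}2\|\bd\|_H^2$, and $V$ leaves $\mathcal P$. The squared norms cancel, and the change is
\[
\langle\tilde\bz^V,\bd+\tilde\bv^V\rangle_H/N_V=\langle\tilde\bz^V,\tilde\bv\rangle_H/N_V.
\]

\emph{Coordinate step.} The optimality conditions of the step and of \eqref{eq:F} are
\[
-(\bH\bv)_i-N_i\Delta\in\partial\varphi_i(\alpha_i^+),\qquad-(\bH\ba^\star)_i\in\partial\varphi_i(\alpha_i^\star).
\]
Monotonicity of $\partial\varphi_i$ gives $\Delta\tilde\alpha_i^+\le-(\bH\tilde\bv)_i\tilde\alpha_i^+/N_i$. Since $H_{ii}=N_i^2/2\le q_VN_i^2$, the change is
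\[
\frac{(\bH\tilde\bv)_i\Delta}{N_i}+\frac{H_{ii}\Delta^2}{2q_VN_i^2}+\Delta\tilde\alpha_i^+-\frac{\Delta^2}2\le\frac{(\bH\tilde\bv)_i(\Delta-\tilde\alpha_i^+)}{N_i}=-\frac{\langle\tilde\alpha_i\be_i,\tilde\bv\rangle_H}{N_i}.
\]

We now average over the random move, and the weights cancel. With $\bv$ denoting the token after the drift, the expected change due to the move is at most
\begin{equation}\label{eq:move}
\langle\tilde\bz^V-\tilde\bc^V,\tilde\bv\rangle_H/\Lambda_V\quad\text{if }V\ne R,\qquad-\langle\tilde\bc^R,\tilde\bv\rangle_H/\Lambda_R\quad\text{if }V=R.
\end{equation}

\emph{Drift.} If the drift takes $\bv^-$ to $\bv$, then $\Phi$ changes by at most $q_V\langle\bv-\bv^-,\tilde\bv\rangle_H$. For $V\ne R$, we have $q_V(\bv-\bv^-)=(\tilde\bc^V-\tilde\bz^V)/\Lambda_V$, which cancels \eqref{eq:move}. At the root, $q_R=1$ and $\bv-\bv^-=(\tilde\bc^R-\tilde\bv)/\Lambda_R$.

Hence, a drift followed by a move never increases $\Phi$ in conditional expectation. At the root, it decreases $\Phi$ by at least $\|\tilde\bv\|_H^2/\Lambda_R$, where $\bv$ is the recorded vector. Let the walk continue forever. It returns to the root infinitely often almost surely, and after any fixed number of steps $\Phi$ takes finitely many values. Summing over the steps, and using $\Phi\ge0$ and monotone convergence, we obtain
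\[
\E\sum_{\text{recorded }\bv}\|\tilde\bv\|_H^2\le\Lambda_R\Phi_0.
\]
Jensen's inequality and $T\ge3\Lambda_R$ then give $\E\|\bb^+-\ba^\star\|_H^2\le\Phi_0/3\le\frac12\|\tilde\bb\|_H^2$.

It remains to count. The root makes $T-1\le3\Lambda_R$ moves, so a child $C$ of the root is entered at most $3N_C$ times in expectation. Between entering a node $V$ from above and leaving it upward, the token draws a given child $C$ of $V$ an expected $N_C/N_V$ times. The same holds for a data point. By induction, each node $Q$ is entered from above at most $3N_Q$ times, and data point $i$ is drawn at most $3N_i$ times, in expectation.

Including the initialization, link $Q$ carries at most $6N_Q+1$ messages. This is at most $7N_Q$, because \eqref{eq:lmi} for a vector supported on $Q$ forces $N_Q\ge2$. Data point $i$ is accessed at most $3N_i+1\le6\sqrt{1+\|\bm b_i\|^2}$ times.
\end{proof}

\section{Proof of Proposition \ref{prop:path}}\label{app:path}
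\begin{proof}
Write $t=t_{U_1}$ and $n=n_{U_1}$, and let $r_j,k_j$ be the parameters of $U_j$. Split the indices $j<L$ into $\mathcal J_1\triangleq\{j:k_jr_j\ge\kappa\}$ and its complement $\mathcal J_2$. By \eqref{eq:kappa},
\begin{equation}\label{eq:split}
\sum_{j\in\mathcal J_1}r_j\le\kappa,\qquad\sum_{j\in\mathcal J_2}k_jr_j^2\le\kappa^2,\qquad r_j\le\kappa\ \text{ for all }j<L.
\end{equation}

Let $\sigma_j$ be the maximum of $\langle\bB\bxi,\bB\bb_{S_j}\rangle$ over unit vectors $\bxi$ supported on $U_{j+1}$. On vectors supported on $U_j$, consider the symmetric bilinear form $\Psi$ with
\[
\Psi(\bxi,\bxi)=\|\bB\bxi\|^2-\sum_{C\in\mathrm{ch}(U_j)}\|\bB\bxi_C\|^2+r_j\|\bxi\|^2.
\]
It is positive semidefinite by \eqref{eq:overlap}. If $\bxi$ is supported on one child, then $\Psi(\bxi,\bxi)=r_j\|\bxi\|^2$. If that child is $U_{j+1}$, then also $\Psi(\bxi,\bb_{S_j})=\langle\bB\bxi,\bB\bb_{S_j}\rangle$. The Cauchy--Schwarz inequality for $\Psi$ thus gives $\sigma_j^2\le r_j\Psi(\bb_{S_j},\bb_{S_j})$.

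We bound the last factor in two ways. Dropping the negative terms shows that it is at most $t_{S_j}+r_jn_{S_j}$. The triangle inequality over the $k_j$ children in $S_j$ shows that it is at most $\big(\sum_C\sqrt{r_jn_C}\big)^2\le k_jr_jn_{S_j}$. Let $X\triangleq\sum_{j<L}t_{S_j}$. Since the sets $S_j$ are disjoint, the Cauchy--Schwarz inequality and \eqref{eq:split} yield
\begin{equation}\label{eq:sigma}
\sum_{j\in\mathcal J_1}\sigma_j\le\sqrt{\kappa(X+\kappa n)},\qquad\sum_{j\in\mathcal J_2}\sigma_j\le\sum_{j\in\mathcal J_2}r_j\sqrt{k_jn_{S_j}}\le\kappa\sqrt n.
\end{equation}

(a) Let $Y_j$ be the sum of $t_C$ over the children $C\ne U_{j+1}$ of $U_j$. For $j\in\mathcal J_1$, \eqref{eq:overlap} gives
\[
Y_j+t_{U_{j+1}}\le t_{U_j}+r_jn.
\]
For $j\in\mathcal J_2$, applying \eqref{eq:overlap} to $\bb_{S_j}$ gives $Y_j\le t_{S_j}+\kappa n_{S_j}$. Expanding $t_{U_j}=\|\bB\bb_{S_j}+\bB\bb_{U_{j+1}}\|^2$, we then get
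\[
Y_j+t_{U_{j+1}}\le t_{U_j}+\kappa n_{S_j}+2\sigma_j\sqrt n.
\]
Summing over $j$ and using \eqref{eq:split} and \eqref{eq:sigma}, we obtain $\sum_jY_j\le t+\kappa n+\kappa n+2\kappa n$.

(b) By adding singletons, we may assume that $\mathcal I$ is a partition of $\{1,\dots,L\}$. Expanding the square gives
\[
t=\sum_{I\in\mathcal I}t_{S_I}+2\sum_{[a,b]\in\mathcal I,\ b<L}\ \sum_{j=a}^b\langle\bB\bb_{S_j},\bB\bb_{U_{b+1}}\rangle.
\]
Here $U_{b+1}\subseteq U_{j+1}$, so each inner product is at least $-\sigma_j\sqrt n$. We use \eqref{eq:sigma} and the inequality $2\sqrt{xy}\le2x+y/2$ to get
\begin{equation}\label{eq:intervals}
\sum_{I\in\mathcal I}t_{S_I}\le t+2\kappa n+2\sqrt{\kappa n(X+\kappa n)}\le t+\frac92\kappa n+\frac X2.
\end{equation}
For the partition into singletons, the left side is at least $X$. Hence $X\le2t+9\kappa n$. Substituting this into \eqref{eq:intervals} proves (b).
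\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Below we give three choices of a tree and weights that satisfy \eqref{eq:lmi}. We first check (i) and (iii), which hold for any such choice.

Theorem \ref{thm:walk} gives $\E\|\bb^{(s)}-\ba^\star\|_H^2\le2^{-s}\|\ba^\star\|_H^2$. By the definition of $\bH$ and the strong convexity in \eqref{eq:F},
\[
\frac\lambda2\|\bw^{(s)}-\bw^\star\|^2\le\frac\gamma{2m}\|\bb^{(s)}-\ba^\star\|_H^2,\qquad\frac\gamma{2m}\|\ba^\star\|_H^2\le D(\ba^\star)-D(\bm0).
\]
This proves the first claim of (i). For $\bw=\bw^{(s)}$, the Fenchel--Young equality and the $(\lambda+1/\gamma)$-smoothness of $P$ give
\[
P(\bw)-D(\hat\ba)=\frac\lambda2\|\bw-\bA\hat\ba\|^2=\frac{\|\nabla P(\bw)\|^2}{2\lambda}\le\Big(1+\frac1{\lambda\gamma}\Big)^2\frac\lambda2\|\bw-\bw^\star\|^2.
\]
Together with weak duality, this proves the rest of (i). Claim (iii) follows from Theorem \ref{thm:walk} and $\|\bm b_i\|^2\le1/(\lambda m\gamma)$.

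\emph{1) One prescribed link.} We use a star whose workers are $Q$ and its complement $R\setminus Q$, omitting the latter if it is empty. The center is the parent of $Q$. Each side simulates its worker over its own links. Proposition \ref{prop:path}(b), applied to the path from $R$ to $Q$, gives
\[
\|\bb_Q\|_H^2+\|\bb_{R\setminus Q}\|_H^2\le2t_R+(9\kappa_Q+1)n_R\le10\kappa_Q\|\bb\|_H^2.
\]
So \eqref{eq:lmi} holds with depth $1$ and both weights equal to $\sqrt{40\kappa_Q}$. Since $7\sqrt{40}<45$, the last statement of the theorem follows.

\emph{2) The factor $p^{7/4}$.} We use the network itself. Put $\mu_Q\triangleq1+\sum_{U\succ Q}r_U$. Every child $C$ of $U$ has $\mu_C=\mu_U+r_U$, so \eqref{eq:overlap} gives
\[
\sum_{C\in\mathrm{ch}(U)}\frac{\|\bb_C\|_H^2}{\mu_C}\le\frac{\|\bb_U\|_H^2}{\mu_U}+n_U.
\]
By induction, the sum of $\|\bb_Q\|_H^2/\mu_Q$ over layer $j$ is at most $(j+1)\|\bb\|_H^2$. The sum over layers $1,\dots,p$ is therefore at most $2p^2\|\bb\|_H^2$. By \eqref{eq:split} and the Cauchy--Schwarz inequality, $\mu_Q\le1+\kappa_Q+\sqrt p\,\kappa_Q\le3\sqrt p\,\kappa_Q$. Hence $N_Q^2=24p^{7/2}\kappa_Q$ satisfies \eqref{eq:lmi}, and $7N_Q\le45p^{7/4}\sqrt{\kappa_Q}$.

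\emph{3) The factor $g^2h^{3/2}\chi^{1/2}$.} We first build the virtual tree. Consider a heavy path $U_1,\dots,U_L$. Its \emph{head} $U_1$ is the root or a light node, its last node $U_L$ is a worker, and $L\le p+1$. Define $S_j$ as in Proposition \ref{prop:path}. We halve $[1,L]$ repeatedly until only singletons remain. This produces a binary tree of intervals with at most $g$ generations.

The interval $I=[a,b]$ is a virtual node with index set $S_I$, and it is hosted by the physical node $U_b$. The singleton $[L,L]$ is the worker $U_L$. For $j<L$, the children of $[j,j]$ are the full intervals of the heavy paths that start at the light children of $U_j$. Virtual nodes with empty index sets are removed. The resulting tree has the same workers as the network and has depth at most $gh$. We label each non-root virtual node $I=[a,b]$ by
\[
\kappa_I\triangleq\kappa_{U_a}\ \text{ if }b=L,\qquad\kappa_I\triangleq\kappa_{U_{b+1}}\ \text{ if }b<L.
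\]
All labels lie in $[\kappa_{\min},\kappa_{\max}]$.

The virtual link above $I$ is routed as follows. If $I$ is a second half, it has the same host as its parent and uses no physical link. If $I=[a,b]$ is the first half of $[a,b']$, it uses the links $U_{b+1},\dots,U_{b'}$. If $I=[1,L]$, it uses the links $U_1,\dots,U_L$. In every case, each physical link $Q$ that is used satisfies $\kappa_Q\ge\kappa_I$. A physical link is used only by intervals of its own heavy path, and by at most one in each generation. Thus it serves at most $g$ virtual links.

Next, fix $\bb$ and $\kappa\ge1$. Let $Z(\kappa)$ be the sum of $\|\bb_{S_I}\|_H^2$ over the non-root virtual nodes with $\kappa_I\le\kappa$. Call a heavy path \emph{active} if $\kappa_{U_1}\le\kappa$. Only active paths contribute to $Z(\kappa)$. On such a path, let $L'$ be the largest index with $\kappa_{U_{L'}}\le\kappa$. A contributing interval $[a,b]$ has either $b<L'$, or $b=L$ and $a\le L'$. Its index set is therefore a union of consecutive sets among $S_1,\dots,S_{L'-1},U_{L'}$. We apply Proposition \ref{prop:path}(b) to $U_1,\dots,U_{L'}$, once for each generation. The path then contributes at most
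\begin{equation}\label{eq:onepath}
g\,(2t_{U_1}+10\kappa n_{U_1}).
\end{equation}

Let the \emph{rank} of a heavy path be the number of light nodes from the root to its head, inclusive. Ranks lie in $\{0,\dots,h-1\}$, and heads of equal rank have disjoint index sets. The head of an active path of rank $e+1$ is a light child of a node $U_j$ on a path of rank $e$. Siblings have equal condition numbers, so that path is active and $j<L'$. By Proposition \ref{prop:path}(a) and induction, the sum of $t_{U_1}$ over the active paths of rank $e$ is at most $t_R+4e\kappa n_R$. Summing \eqref{eq:onepath} gives
\[
Z(\kappa)\le g\sum_{e=0}^{h-1}\big(2t_R+(8e+10)\kappa n_R\big)\le10gh^2\kappa\|\bb\|_H^2.
\]
It follows that
\[
\sum_I\frac{\|\bb_{S_I}\|_H^2}{\kappa_I}=\frac{Z(\kappa_{\max})}{\kappa_{\max}}+\int_{\kappa_{\min}}^{\kappa_{\max}}\frac{Z(\kappa)}{\kappa^2}\,d\kappa\le10gh^2\chi\|\bb\|_H^2.
\]
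Hence $N_I^2=40g^2h^3\chi\kappa_I$ satisfies \eqref{eq:lmi} on the virtual tree, with $gh$ in place of $p$. By the routing bound, the expected load of a physical link $Q$ in one epoch is at most
\[
7g\sqrt{40g^2h^3\chi\kappa_Q}\le45g^2h^{3/2}\sqrt{\chi\kappa_Q}.
\]
Taking the better of choices 2) and 3) proves (ii).
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:sync}}\label{app:lower}
We use Nesterov's chain quadratic \cite{nesterov}, split between two parties as in \cite{as}. The additional step is to spread one party over all branches leaving the path to $Q$, in a way that respects every $r_U$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\kappa=\kappa_Q$. Let $j$ index the ancestors $U_j$ of $Q$ with $r_j>0$, and put $\tau_j\triangleq\max(k_jr_j,\kappa)$. Since $\kappa>1$, \eqref{eq:kappa} gives $\sum_jk_jr_j^2/\tau_j=\kappa$.

For each $j$, choose vectors $\bm f_{j,1},\dots,\bm f_{j,k_j}$ with the positive semidefinite Gram matrix $r_j\bm1\bm1^T+(\tau_j-k_jr_j)\bm I$. Vectors with different $j$ are taken orthogonal, in a common space $\mathcal F$. Each row of this Gram matrix sums to $\tau_j$. Hence the vector $\bm f_0\triangleq\sum_j(r_j/\tau_j)\sum_c\bm f_{j,c}$ satisfies
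\[
\langle\bm f_0,\bm f_{j,c}\rangle=r_j,\qquad\|\bm f_0\|^2=\kappa.
\]

For a large integer $M$, we define two matrices with orthonormal columns in $\R^{2M}$. The columns of $\bE_0$ are $(\be_{2i-1}+\be_{2i})/\sqrt2$ for $1\le i\le M$. The columns of $\bE_1$ are $\be_1$, $\be_{2M}$, and $(\be_{2i}+\be_{2i+1})/\sqrt2$ for $1\le i<M$.

One worker $W_0$ in the subtree $Q$ receives the columns $\bm f_0\otimes\bE_0$ of $\bB$. For each $j$, consider the $k_j$ children of $U_j$ that do not contain $Q$. In the subtree of the $c$-th one, one worker receives $\bm f_{j,c}\otimes\bE_1$. Every other worker receives one zero column. We set $\bx_i=\sqrt{\lambda m\gamma}\,\bm b_i$, with $\lambda$ small enough that $\|\bx_i\|\le1$. Only the first data point of $W_0$ has a nonzero label, which is specified below.

\emph{Overlaps.} Let $\bb_0$ and $\bb_{j,c}$ be the blocks of $\bb$ at these workers. The inner products above give
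\[
t_{U_j}-\sum_{C\in\mathrm{ch}(U_j)}t_C=r_j\Big(\Big\|\bE_0\bb_0+\sum_c\bE_1\bb_{j,c}\Big\|^2-\|\bb_0\|^2-\sum_c\|\bb_{j,c}\|^2\Big)\ge-r_jn_{U_j}.
\]
At every other node, at most one child has nonzero data. Thus Assumption \ref{asp} holds.

\emph{The solution.} For squared losses, $\varphi_i(a)=-y_ia/\gamma$. Therefore $\bH\ba^\star=\bm y/\gamma$ and
\begin{equation}\label{eq:relerr}
\mathcal E(\bw)=\big\|\sqrt{\lambda m/\gamma}\,\bw-\bB\ba^\star\big\|^2\big/\|\ba^\star\|_H^2.
\end{equation}
Let $\bm G\triangleq\bE_0^T\bE_1$. Then $\bm G\bm G^T=\bm I-\bm L/4$, where $\bm L$ is the Laplacian of the path on $M$ vertices. Denote the block of $\ba^\star$ at $W_0$ by $\bxi$. The equations of the blocks $(j,c)$ are solved by $\ba^\star_{j,c}=-\frac{r_j}{1+\tau_j}\bm G^T\bxi$. The equation of the block $W_0$ becomes
\begin{equation}\label{eq:chain}
\Big((1+\kappa-\nu)\bm I+\frac\nu4\bm L\Big)\bxi=\frac{y_1}\gamma\be_1,\qquad\nu\triangleq\sum_j\frac{k_jr_j^2}{1+\tau_j}.
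\end{equation}
Since $\tau_j\ge\kappa$, we have $\kappa^2/(1+\kappa)\le\nu\le\kappa$. In particular, $\nu\ge\kappa/2$ and $1\le1+\kappa-\nu\le2$. Define $\zeta\in(0,1)$ by
\[
\zeta+\zeta^{-1}-2=\frac{4(1+\kappa-\nu)}\nu\le\frac{16}\kappa.
\]
Then $\zeta\ge1/18$. Also $\zeta\ge e^{-4/\sqrt\kappa}$, because $e^x+e^{-x}-2\ge x^2$.

The sequence $\xi_i=\zeta^{i-1}+\zeta^{2M-i}$, $0\le i\le M+1$, satisfies $\xi_{i-1}+\xi_{i+1}=(\zeta+\zeta^{-1})\xi_i$ and $\xi_{M+1}=\xi_M$. So $(\xi_1,\dots,\xi_M)$ solves \eqref{eq:chain} for the label $y_1\triangleq\gamma\nu(\xi_0-\xi_1)/4$. With this label,
\begin{equation}\label{eq:norm}
\|\ba^\star\|_H^2=\frac\nu4(\xi_0-\xi_1)\xi_1\ \longrightarrow\ \frac{\nu(1-\zeta)}{4\zeta}\qquad\text{as }M\to\infty.
\end{equation}

\emph{Progress per message.} Let $\mathcal V_l\triangleq\mathcal F\otimes\mathrm{span}(\be_1,\dots,\be_l)$. For even $l\ge2$, each data point inside the subtree $Q$ either lies in $\mathcal V_l$, or is orthogonal to it and has label zero. For odd $l$, the same holds for the data points outside $Q$. Hence, without using link $Q$, the inside cannot leave $\mathcal V_l$ for even $l\ge2$, and the outside cannot leave $\mathcal V_l$ for odd $l$.

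Before the first message over link $Q$, all subspaces thus lie in $\mathcal V_2$. If they all lie in $\mathcal V_l$ when a message crosses this link, they remain in $\mathcal V_{l+1}$ until the next crossing. After at most $J$ messages, the output lies in $\mathcal V_{J+2}$.

\emph{The error.} Put $i_0\triangleq\lfloor J/2\rfloor+2$. For $i_0\le i<M$, the vectors $\bm f_0\otimes(\be_{2i}-\be_{2i+1})/\sqrt{2\kappa}$ are orthonormal. They are orthogonal to $\mathcal V_{J+2}$ and to all data points outside $W_0$. Their inner products with $\bB\ba^\star$ are $\sqrt\kappa(\xi_i-\xi_{i+1})/2$. The numerator in \eqref{eq:relerr} is therefore at least $\frac\kappa4\sum_{i=i_0}^{M-1}(\xi_i-\xi_{i+1})^2$. By Fatou's lemma and \eqref{eq:norm},
\[
\liminf_{M\to\infty}\ \inf_{\bw\in\mathcal V_{J+2}}\mathcal E(\bw)\ge\frac\kappa\nu\cdot\frac\zeta{1+\zeta}\,\zeta^{2i_0-2}\ge\frac1{19}e^{-4(J+2)/\sqrt\kappa}.
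\]
A sufficiently large $M$ gives \eqref{eq:lower}.

For the last claim, take $J=\lfloor\frac14\sqrt\kappa\ln\frac1{40\epsilon}\rfloor-2$. If $J<0$, there is nothing to prove. Otherwise, $\mathcal E(\bw)\ge2\epsilon$ whenever at most $J$ messages cross link $Q$. By Markov's inequality, this event has probability at most $1/2$. The expected load is thus at least $(J+1)/2\ge\frac18\sqrt\kappa\ln\frac1{40\epsilon}-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sync}]
Take the instance above for a star with two workers and overlap $\kappa=Kr/2$. Both of its vectors $\bm f$ have squared norm $\kappa$. Replace each worker by $K/2$ copies, and divide the columns of $\bB$ and the labels by $\sqrt{K/2}$. Each copy $C$ has $t_C=rn_C$, so Assumption \ref{asp} holds with $r_R=r$. The new solution consists of copies of the old blocks divided by $\sqrt{K/2}$. Hence $\bB\ba^\star$ and $\|\ba^\star\|_H$ are unchanged.

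All subspaces lie in $\mathcal V_2$ after the first phase of local computation, and each later phase raises the index by at most one. After $J$ rounds and a final local computation, the output lies in $\mathcal V_{J+2}$. The same error estimate therefore applies.
\end{proof}

\end{document}
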